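\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,natbib,amsmath,amssymb,amsthm,algorithm,algorithmic}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator*{\argmax}{argmax}
\newtheorem{Theorem}{Theorem}
\newtheorem{lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Assumption}{Assumption}

\title{Cubic Regularization with Bisected Momentum:\\ Near-Optimal Acceleration for Nonconvex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Momentum speeds up the cubic regularized (CR) Newton method in experiments. For nonconvex functions with Lipschitz Hessian, however, its guarantee is the $O(\eps^{-3/2})$ bound of plain CR, which cannot be improved if the gradient must be small at a single point. We show that this barrier disappears once gradients may be averaged over a ball of radius $\delta\gg\sqrt\eps$. A deterministic CR method with momentum finds a Goldstein $(\delta,\eps)$-stationary point of every such function with $\tilde O(\delta^{-3/7}\eps^{-9/7})$ queries, in any dimension, and it retains the second-order guarantee of CR. We prove that this rate is optimal up to one logarithm, even among randomized methods that see derivatives of all orders. The output also rules out every slowly varying field of descent directions. As a result, functions that are convex in unknown coordinates are minimized at nearly the optimal convex rate. For pointwise second-order stationarity, we prove that the complexity is $\Theta(\mu^{3/7}\eps^{-12/7})$ when negative curvature is bounded by $\mu\le\sqrt\eps$. The method tolerates inexact Hessians, and its Goldstein rate extends, with matching lower bounds, to every order of smoothness.
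\end{abstract}

\section{INTRODUCTION}

Second-order methods are attractive for nonconvex learning problems because they leave saddle points and need few iterations. Consider the problem
\[
\min_{x\in\RR^d} f(x),
\]
where $\nabla^2f$ is $L_2$-Lipschitz and $f(x_0)-\inf f\le\Delta$. The cubic regularization (CR) method of \citet{NP06} moves from $z$ to $z+s$, where $s$ minimizes
\begin{equation}\label{eq:cr}
P_z(s)+\frac M6\|s\|^3,\qquad P_z(s)\triangleq f(z)+\ip{\nabla f(z)}{s}+\frac12\ip{\nabla^2f(z)s}{s}.
\end{equation}
Within $O(\Delta L_2^{1/2}\eps^{-3/2})$ steps it finds an \emph{$\eps$-second-order stationary point}, that is, a point with $\|\nabla f(x)\|\le\eps$ and $\nabla^2f(x)\succeq-\sqrt{L_2\eps}\,I$.

\citet{W19} added a momentum step and a monotone step to CR. Their method, CRm, was markedly faster in experiments, yet its proven rate is that of CR. The lower bound of \citet{C20} shows that no algorithm has a better rate for this criterion. This leaves open whether momentum gains anything provable on general nonconvex functions, and if so, how much.

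We answer this question by making the spatial resolution of stationarity a parameter. Following \citet{G77} and \citet{Z20}, call $x$ \emph{$(\delta,\eps)$-stationary} if
\[
\|\nabla f(x)\|_\delta\triangleq\min\big\{\|g\|:\ g\in\operatorname{conv}\{\nabla f(u):\|u-x\|\le\delta\}\big\}\le\eps .
\]
For $\delta\le\sqrt{\eps/L_2}$ this is the usual first-order criterion up to a constant, since the gradient at the barycenter of the averaged points has norm at most $\eps+L_2\delta^2/2$ \citep{CMO23}. For $\delta\ge\Delta/\eps$, Ekeland's principle shows that $x_0$ already qualifies. We determine the complexity between these two scales.

\subsection{OUR CONTRIBUTIONS}
\begin{itemize}
\item We propose CR with bisected momentum (CRbm). With no assumption on $f$ beyond those above, it finds a $(\delta,\eps)$-stationary point with
\begin{equation}\label{eq:K}
K\triangleq\frac{\Delta}{\delta\eps}\Big(\frac{L_2\delta^2}{\eps}\Big)^{2/7}=\frac{\Delta L_2^{2/7}}{\delta^{3/7}\eps^{9/7}}
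\end{equation}
queries, up to one logarithm. To our knowledge, this is the first dimension-free bound for this class with an exponent below $3/2$. Both CR and CRm still need $\Omega(\eps^{-3/2})$ steps for this task.
\item We prove that every randomized algorithm needs $\Omega(K)$ queries.
\item We show that the output of CRbm is stationary against all Lipschitz vector fields. This yields an $\tilde O(k^{-7/2})$ rate in function value whenever a suitable field exists, although the algorithm never sees it.
\item We determine, up to constants, the complexity of finding an $\eps$-second-order stationary point when $\nabla^2f\succeq-\mu I$. CR can be beaten precisely when $\mu\ll\sqrt{L_2\eps}$.
\item We extend CRbm to inexact Hessians and to Taylor models of any order $p$. In the latter case the last factor in \eqref{eq:K} becomes $(L_p\delta^p/\eps)^{2/(3p+1)}$, which is again optimal up to one logarithm.
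\end{itemize}
The main difficulty is that analyses of second-order acceleration rely on convexity to learn from an unsuccessful extrapolation. We show that a short sequence of ordinary cubic steps extracts the same information from an arbitrary function.

\subsection{RELATED WORKS}
\textbf{Momentum for CR:} For convex functions, \citet{N08} obtained the rate $k^{-3}$. The optimal rate is $k^{-7/2}$ \citep{MS13,ASS19,KG22,C22}. For nonconvex functions, momentum has been combined with adaptive CR \citep{GN22} and used for variance reduction \citep{CDJ24}. \citet{HZ26} go below $\eps^{-3/2}$ with a second-order method by assuming a Lipschitz third derivative, which we do not assume. An exponent $12/7$ also occurs in second-order minimax optimization \citep{FZ26}.

\textbf{Goldstein stationarity:} For Lipschitz functions the complexity is $\Theta(\delta^{-1}\eps^{-3})$ \citep{Z20,D22,CMO23,K26}. The closest result to ours is due to \citet{CMO23}, who obtain $\tilde O(\delta^{-1/2}\eps^{-3/2})$ gradient queries when the gradient and Hessian are Lipschitz. We borrow their view of momentum as a learned direction that ends up certifying stationarity. Our update of this direction is analyzed like the perceptron \citep{No62}, and it is restarted as in \citet{LL22}.

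\textbf{Bisection in place of convexity:} Bisection on a line segment is used by \citet{HSS20}, \citet{KL22} and \citet{J23}. Our search leaves the segment. It can be read as an algorithmic form of the multidirectional mean value inequality of \citet{CL94}.

\textbf{Lower bounds:} We use the gated chain, random rotation and radial compression of \citet{C20}. For Theorem~\ref{thm:weak} we adapt the chain with a weak potential of \citet{C21}. Convex lower bounds are often built on a smoothed maximum of shifted coordinates \citep{NY83,AH18,GK21}. A maximum varies too much over a $\delta$-ball to serve as a gate, so we replace it by a robust order statistic.

\section{CRbm: CUBIC REGULARIZATION WITH BISECTED MOMENTUM}

Let $\omega(t)=L_2t^3/6$, which bounds the error of the model $P_z$ at distance $t$, and let $\omega_\beta(t)=\beta\,\omega(t/\beta)$. Given $\delta$ and an integer $N\ge1$, set
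\begin{equation}\label{eq:par}
r=\frac{\delta}{9N^{3/2}},\qquad h=\omega(r),\qquad G=\frac{7h}{r},\qquad \ell=3r\sqrt N,\qquad J=\lceil\log_2(72N)\rceil .
\end{equation}
The method keeps an iterate $y$ and a momentum vector $v$. Its basic operation, $\textsc{Trial}(\beta)$ with $0<\beta\le1$, has the same three ingredients as an iteration of CRm.
\begin{itemize}
\item \textbf{Momentum step:} set $z=y+\beta v$.
\item \textbf{Cubic step:} let $s$ be a global minimizer of $P_z(s)+(5-3\beta)\,\omega_\beta(\|s\|)$. This is \eqref{eq:cr} with $M=(5-3\beta)L_2/\beta^2$.
\item \textbf{Monotone step:} if the minimum value is at most $f(y)-\beta h$, \emph{accept} and set $y\leftarrow z+s$. Otherwise \emph{reject} and leave $y$ unchanged.
\end{itemize}

\begin{algorithm}[ht]
\caption{CRbm}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $x_0$, $\delta$, $N$. Set $y\leftarrow x_0$.
\LOOP
\STATE Start an epoch: $x\leftarrow y$, $v\leftarrow0$, $i\leftarrow0$.
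\WHILE{$f(y)>f(x)-Nh$}
\STATE Run $\textsc{Trial}(1)$.
\IF{it is rejected}
\STATE If $i=0$, record the rejected point as $\hat x\leftarrow z+s$. In any case set $i\leftarrow i+1$.
\STATE \textbf{Bisection:} run $\textsc{Trial}(2^{-j})$ for $j=1,\dots,J$.
\STATE \label{line:u} $u_i\leftarrow y+\argmax_{\|s\|\le2^{-J}\ell}\big\{\ip{\nabla P_y(s)}{v}-r\|\nabla P_y(s)\|\big\}$.
\STATE \textbf{Momentum update:} $a_i\leftarrow r/\max\{\|\nabla f(u_i)\|,G\}$ and $v\leftarrow v-a_i\nabla f(u_i)$.
\STATE If $i=N$ and $f(y)>f(x)-Nh$, \textbf{return} $\hat x$, the points $u_1,\dots,u_N$, and the weights $\lambda_j=a_j/\sum_la_l$.
\ENDIF
\ENDWHILE
\ENDLOOP
\end{algorithmic}
\end{algorithm}

An epoch starts as plain CR, because $v=0$. The momentum is kept for as long as full trials succeed. After a failure, the bisection repeatedly halves $\beta$ and roughly quadruples $M$. It ends near a point whose gradient explains the failure, and this gradient corrects $v$. Line~\ref{line:u} maximizes a concave function over a ball, so it is a convex problem.

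The exponent comes from the following balance. The $N$ corrections add up no faster than orthogonal vectors of length $O(r)$, so $\|v\|\lesssim r\sqrt N$, and an epoch travels a distance of at most about $N^{3/2}r\approx\delta$. The same cancellation makes the averaged gradient smaller, by a factor $\sqrt N$, than the size $L_2r^2$ at which CR stalls. Setting $L_2r^2/\sqrt N\approx\eps$ gives $N\approx(L_2\delta^2/\eps)^{2/7}$.

\section{CONVERGENCE ANALYSIS OF CRbm}

We first state the rate of CRbm and its optimality, and then turn to functions with more structure. Unless stated otherwise, a query returns the value, gradient and Hessian at one point. All proofs are in the supplementary materials.

\subsection{GLOBAL CONVERGENCE OF CRbm}
\begin{Assumption}\label{as:1}
The Hessian of $f$ is $L_2$-Lipschitz, and $f(x_0)-f^\star\le\Delta$, where $f^\star=\inf f$.
\end{Assumption}
This is weaker than the assumption used for CRm, which also includes a Lipschitz gradient and bounded sublevel sets.

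\begin{Theorem}[Accelerated rate]\label{thm:main}
Let Assumption~\ref{as:1} hold and let $\sqrt{\eps/L_2}\le\delta\le\Delta/\eps$. With $N=\lceil(L_2\delta^2/\eps)^{2/7}\rceil$, CRbm stops after $O(K\log(2N))$ queries, where $K$ is defined in \eqref{eq:K}. Its output satisfies $f(\hat x)\le f(x_0)$, $\|u_i-\hat x\|\le\delta$ for all $i$, and the following.
\begin{enumerate}
\item[(i)] $\big\|\sum_i\lambda_i\nabla f(u_i)\big\|\le\eps$. In particular, $\hat x$ is $(\delta,\eps)$-stationary.
\item[(ii)] Every vector field $X$ that is $\kappa$-Lipschitz on $\{u_1,\dots,u_N\}$ satisfies
\[
\Big|\sum_i\lambda_i\ip{\nabla f(u_i)}{X(u_i)}\Big|\le\eps\big(\|X(u_N)\|+\kappa\delta\big).
\]
\item[(iii)] $\|\nabla f(\hat x)\|\le L_2^{1/3}(\Delta/K)^{2/3}$ and $\nabla^2f(\hat x)\succeq-L_2^{2/3}(\Delta/K)^{1/3}I$.
\end{enumerate}
\end{Theorem}

Item (iii) is the guarantee that CR gives after $O(K)$ steps. Item (i) is the gain from momentum: for fixed $\delta$, the averaged gradient decays as $K^{-7/9}$ rather than $K^{-2/3}$.

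Item (ii) makes precise the intuition that momentum helps in long, gently curving valleys. Suppose that a region carries a $(1/\delta)$-Lipschitz field of unit vectors along which $f$ falls with slope above $2\eps$. Then the points $u_i$ cannot all lie in that region, however quickly the gradient itself turns.

\subsection{OPTIMALITY OF CRbm}
\begin{Theorem}[Lower bound]\label{thm:lower}
For every finite nonempty set $\mathcal P$ of positive integers there is $c>0$ with the following property. Suppose that $L_p\delta^p\ge\eps$ for all $p\in\mathcal P$ and that $\delta\le c\Delta/\eps$. Then there are a dimension $d$ and a random $C^\infty$ function $f$ on $\RR^d$ such that:
\begin{enumerate}
\item[(i)] $f(0)-f^\star\le\Delta$, the $p$th derivative of $f$ is $L_p$-Lipschitz for every $p\in\mathcal P$, the gradient is Lipschitz, and the sublevel sets are bounded;
\item[(ii)] every randomized algorithm that makes at most
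\[
c\,\frac{\Delta}{\delta\eps}\,\min_{p\in\mathcal P}\Big(\frac{L_p\delta^p}{\eps}\Big)^{2/(3p+1)}
\]
queries fails to output a $(\delta,\eps)$-stationary point with probability at least $3/4$, even if each query returns derivatives of all orders.
\end{enumerate}
\end{Theorem}
The case $\mathcal P=\{2\}$ matches Theorem~\ref{thm:main} up to its logarithm.

Relaxing the criterion does not by itself speed up the earlier methods. Let $\sqrt{\eps/L_2}\le\delta\le\Delta/(8\eps)$, and take $d=1$, $x_0=0$ and $f'(x)=-2\eps+\frac{L_2}2(x-\frac{\Delta}{4\eps})_+^2$. Assumption~\ref{as:1} holds, and no $x\le\Delta/(8\eps)$ is $(\delta,\eps)$-stationary. On that half-line a cubic step with $M\ge L_2$ has length at most $2\sqrt{\eps/L_2}$. The momentum parameter of CRm is capped by a constant $\rho<1$, so it raises the speed by a factor of at most $1/(1-\rho)$. Both methods therefore need $\Omega(\Delta L_2^{1/2}\eps^{-3/2})$ steps.

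\subsection{CONVERGENCE UNDER ADDITIONAL GEOMETRY}
Item (ii) of Theorem~\ref{thm:main} turns the existence of a descent field into a rate for function values.

\begin{Corollary}\label{cor}
Let Assumption~\ref{as:1} hold, let $D>0$ and $\kappa\ge1$, and let $\Omega$ be the set of points within distance $D$ of $\mathcal L=\{f\le f(x_0)\}$. Suppose that some $\kappa$-Lipschitz field $X$ on $\Omega$ satisfies $\ip{\nabla f}{X}\ge f-f^\star$ on $\Omega$ and $\|X\|\le D$ on $\mathcal L$. Then, for $0<\eta<\Delta$, restarted CRbm finds a point with $f-f^\star\le\eta$ using
\[
\tilde O\big(\kappa+\kappa^{3/7}(L_2D^3/\eta)^{2/7}\big)
\]
queries and no access to $X$.
\end{Corollary}
For example, suppose that $\mathcal L$ is bounded and $f=\Phi\circ\psi$, where $\Phi$ is convex and $\psi$ is an unknown $C^2$ diffeomorphism of $\RR^d$. If $x^\star$ is a minimizer, then $X(x)=\psi'(x)^{-1}(\psi(x)-\psi(x^\star))$ qualifies for some $D$ and $\kappa$. The exponent $2/7$ is optimal already for convex functions \citep{ASS19}.

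The quantity \eqref{eq:K} also governs pointwise stationarity, with $\delta$ determined by the negative curvature.

\begin{Theorem}[Bounded negative curvature]\label{thm:weak}
There is a constant $c>0$ such that the following holds for $\eps^2/(c\Delta)\le\mu\le\sqrt{L_2\eps}$. On the functions that satisfy Assumption~\ref{as:1} and $\nabla^2f\succeq-\mu I$, the dimension-free query complexity of finding an $\eps$-second-order stationary point is
\[
\Theta\big(\Delta L_2^{2/7}\mu^{3/7}\eps^{-12/7}\big).
\]
The upper bound is deterministic. The lower bound holds for the algorithms of Theorem~\ref{thm:lower}.
\end{Theorem}
This is $K$ at $\delta=\eps/\mu$. The upper bound is a standard proximal reduction to accelerated convex optimization, and the new part is the lower bound. At $\mu=\sqrt{L_2\eps}$ it reaches the rate of CR, which is therefore optimal for all larger $\mu$.

\section{INEXACT AND HIGHER-ORDER VARIANTS OF CRbm}
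Apart from item (iii), the analysis uses only the accuracy of the model.

\begin{Assumption}\label{as:2}
The function $f$ is $C^1$, and $f(x_0)-f^\star\le\Delta$. A query at $z$ returns a $C^1$ model $P_z$ with
\[
P_z(0)=f(z),\qquad\|\nabla f(z+s)-\nabla P_z(s)\|\le\omega'(\|s\|)\quad\text{for all }s,
\]
where $\omega$ is a nonzero polynomial with nonnegative coefficients and no terms of degree below two.
\end{Assumption}
We run Algorithm~\ref{alg} with this $P_z$ and $\omega$, and return the last iterate $y$ in place of $\hat x$.

\begin{Theorem}\label{thm:var}
Let $f(x_0)-f^\star\le\Delta$ and $\delta\le\Delta/\eps$. In each of the following cases the method stops after $O(\frac{\Delta}{\delta\eps}N\log(2N))$ queries, all $u_i$ lie within $\delta$ of the output, and items (i) and (ii) of Theorem~\ref{thm:main} hold.
\begin{enumerate}
\item[(a)] The Hessian is $L_2$-Lipschitz with $L_2\delta^2\ge\eps$, and $P_z$ uses a symmetric matrix $H_z$ with $\|H_z-\nabla^2f(z)\|\le\eps_1$. Here $\omega(t)=L_2t^3/6+\eps_1t^2/2$ and $N=\lceil\max\{(L_2\delta^2/\eps)^{2/7},(\eps_1\delta/\eps)^{1/2}\}\rceil$.
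\item[(b)] The $p$th derivative is $L_p$-Lipschitz with $p\ge1$ and $L_p\delta^p\ge\eps$, and $P_z$ is the Taylor polynomial of order $p$. Here $\omega(t)=L_pt^{p+1}/(p+1)!$ and $N=\lceil(L_p\delta^p/\eps)^{2/(3p+1)}\rceil$. The implied constant depends on $p$.
\end{enumerate}
\end{Theorem}
By (a), the accelerated rate survives Hessian errors up to $\sqrt{L_2\eps}\,(L_2\delta^2/\eps)^{1/14}$, whereas the analysis of inexact CRm allows errors of order $\sqrt\eps$. At $\delta=\sqrt{\eps/L_2}$, case (a) recovers the gradient complexity of \citet{A25} for inexact Hessians, though not their savings in Hessian calls. Case (b) matches Theorem~\ref{thm:lower} for every $p$. For $p\ge3$ it is a statement about queries only, because the subproblems must be solved globally.

\section{CONCLUSION}
Momentum improves the worst-case rate of cubic regularization on general nonconvex functions once stationarity is measured at a radius above $\sqrt{\eps/L_2}$, and \eqref{eq:K} gives the size of the improvement up to one logarithm. We have not removed that logarithm or the need to know $L_2$. For general functions the curvature guarantee keeps the rate of CR. The results are theoretical, and we have not tested CRbm numerically.

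\newpage
\appendix
\noindent{\Large\textbf{Supplementary Materials}}

\section{Technical Lemmas}
We collect the tools here. Lemmas~\ref{lem:acc}--\ref{lem:block} are proved in Section~\ref{sec:lem}.

\begin{lemma}[\citealp{NP06}]\label{lem:np}
Let $\nabla^2f$ be $L_2$-Lipschitz, and let $s$ minimize \eqref{eq:cr} with $M=2L_2$. Then
\begin{gather*}
f(z+s)\le P_z(s)+\tfrac M6\|s\|^3\le f(z)-\tfrac{L_2}6\|s\|^3,\\
\|\nabla f(z+s)\|\le\tfrac32L_2\|s\|^2,\qquad\nabla^2f(z+s)\succeq-2L_2\|s\|I .
\end{gather*}
\end{lemma}

The next two lemmas hold under Assumption~\ref{as:2}, which includes the exact cubic model.

\begin{lemma}[Accepted trials]\label{lem:acc}
If $\textsc{Trial}(\beta)$ is accepted and moves $y$ to $y^+=y+\beta v+s$, then
\begin{align}
f(y^+)&\le f(y)-\beta h-(5-4\beta)\,\omega_\beta(\|s\|),\label{eq:dec}\\
\|y^+-y\|&\le(\|v\|+r)\,\big(f(y)-f(y^+)\big)/h.\label{eq:move}
\end{align}
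\end{lemma}

\begin{lemma}[Bisection]\label{lem:bis}
If $\|v\|+r\le\ell$ and $\textsc{Trial}(1)$ is rejected, then the point $u$ computed in line~\ref{line:u} satisfies
\[
\ip{\nabla f(u)}{v}\ge r\big(\|\nabla f(u)\|-G\big).
\]
\end{lemma}

For the lower bounds, fix a nondecreasing $C^\infty$ function $\sigma$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$, and put $\chi(t)=\int_{-\infty}^t\sigma$. The symbol $C_j$ denotes a constant that depends only on $j$ and may change between occurrences. Derivatives are measured in operator norm. For a symmetric form this norm is attained on the diagonal, so it suffices to bound directional derivatives.

For $S\subseteq\{1,\dots,n\}$, let $\Pi_S$ set the coordinates outside $S$ to zero. Call $w\in\RR^n$ \emph{$S$-quiet} if $|w_i|<1/4$ for all $i\notin S$. For $\delta_0\ge0$ and $0<\eps_0\le1$, call $F\in C^\infty(\RR^n)$ a \emph{$(k,\delta_0,\eps_0)$-chain} if there are families of index sets $\mathcal S_0=\{\emptyset\},\mathcal S_1,\dots,\mathcal S_k$ with the following properties.
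\begin{enumerate}
\item[(C1)] If $t<k$, $S\in\mathcal S_t$ and $w$ is $S$-quiet, then $F=F\circ\Pi_{S'}$ near $w$. Here $S'\in\mathcal S_{t+1}$ contains $S$ and is a measurable function of $(t,S,\Pi_Sw)$.
\item[(C2)] If $S\in\mathcal S_k$ and $w$ is $S$-quiet, then some unit vector $e$ satisfies $\ip{\nabla F(w')}{e}\ge\eps_0$ whenever $\|w'-w\|\le\delta_0$.
\item[(C3)] $F(w)$ and $\ip{\nabla F(w)}{w}$ are bounded below, $\nabla F$ is bounded, and $\|\nabla^jF\|\le C_j$ for all $j\ge2$.
\end{enumerate}

\begin{lemma}[Hiding a chain]\label{lem:hide}
Let $F$ be a $(k,\delta_0,\eps_0)$-chain. In some dimension there is a random $C^\infty$ function $f$ with bounded sublevel sets such that $f(0)-\inf f\le F(0)-\inf F$ and $\|\nabla^jf\|\le C_j$ for all $j\ge2$. The output $x$ of any randomized algorithm with at most $k$ queries of all derivatives satisfies $\|\nabla f(x)\|_{\delta_0}\ge\eps_0/4$ with probability at least $3/4$. If $\nabla^2F\succeq-\mu_0I$ with $\mu_0>0$, one can also ensure $\nabla^2f\succeq-2\mu_0I$.
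\end{lemma}

\begin{lemma}[A robust order statistic]\label{lem:block}
For every integer $m\ge1$ there is $\phi\in C^\infty(\RR^{3m})$ such that:
\begin{enumerate}
\item[(a)] $\|\nabla^j\phi\|\le C_j$ for all $j\ge1$;
\item[(b)] $\ip{\nabla\phi}{\mathbf 1}=1$, and $\ip{\nabla\phi(w)}{w}-\phi(w)$ is bounded;
\item[(c)] $|\phi(w)-\phi(w')|\le11m$ whenever $\|w-w'\|\le m^{3/2}$;
\item[(d)] if $|S|\le m$ and $w$ is $S$-quiet, then $0<\phi(w)<10m$. Moreover, there is an index $i^*$, a measurable function of $\Pi_Sw$, such that $\phi=\phi\circ\Pi_{S'}$ near $w$ for every $S'\supseteq S\cup\{i^*\}$.
\end{enumerate}
\end{lemma}

\section{Global Convergence: Proof of Theorems~\ref{thm:main} and~\ref{thm:var}}
We work under Assumption~\ref{as:2} and specialize $\omega$ at the end.

\paragraph{The momentum.} Fix an epoch. Write $g_i=\nabla f(u_i)$ and $v_i=-\sum_{l\le i}a_lg_l$. We show by induction that $\|v_i\|^2\le2ir^2$ for $i\le N$. This bound implies $\|v_i\|+r\le\ell$, so Lemma~\ref{lem:bis} applies at each update. Since $a_i\|g_i\|\le r$, the lemma gives
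\[
\|v_i\|^2-\|v_{i-1}\|^2=-2a_i\ip{g_i}{v_{i-1}}+a_i^2\|g_i\|^2\le2a_irG-a_ir\|g_i\| .
\]
The right side is at most $2r^2$ because $a_iG\le r$, which completes the induction. It is also at most $3a_irG-r^2$, because $a_i(G+\|g_i\|)\ge r$. Hence, after $N$ updates and with $A=\sum_ia_i$,
\[
\|v_N\|^2+Nr^2\le3rGA .
\]
The left side is at least $2r\sqrt N\|v_N\|$, and it is at least $Nr^2$. Therefore
\begin{equation}\label{eq:v}
\frac{\|v_N\|}{A}\le\eps',\qquad\max_i\frac{\|v_i\|}{A}\le2\sqrt2\,\eps',\qquad\text{where }\eps'\triangleq\frac{3G}{2\sqrt N}=\frac{189}2\cdot\frac{Nh}{\delta}.
\end{equation}

\paragraph{The number of queries.} By \eqref{eq:dec}, $f(y)$ never increases, and each accepted $\textsc{Trial}(1)$ lowers it by at least $h$. An epoch thus has at most $N$ accepted full trials and at most $N$ bisections, so it costs $O(NJ)$ queries. Every epoch but the last lowers $f$ by at least $Nh$. The method therefore stops after
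\begin{equation}\label{eq:count}
O\Big(\Big(1+\frac{\Delta}{Nh}\Big)N\log(2N)\Big)
\end{equation}
queries.

\paragraph{The output.} In the last epoch $f(y)$ falls by less than $Nh$. By \eqref{eq:move}, the path of $y$ in this epoch has length at most $N\ell=\delta/3$. Each $u_i$ lies within $2^{-J}\ell\le r/24$ of the iterate from which it was computed. Consequently, all $u_i$ lie within $\delta$ of any point that is within $r$ of an iterate of this epoch. Moreover,
\[
\sum_{i<N}\|u_{i+1}-u_i\|\le\frac\delta3+\frac{Nr}{12}\le\frac{37}{108}\,\delta<\frac{\delta}{2\sqrt2}.
\]
By \eqref{eq:v}, $\|\sum_i\lambda_ig_i\|=\|v_N\|/A\le\eps'$. Since $a_ig_i=v_{i-1}-v_i$, summation by parts gives
\[
\sum_{i=1}^Na_i\ip{g_i}{X(u_i)}=-\ip{v_N}{X(u_N)}+\sum_{i<N}\ip{v_i}{X(u_{i+1})-X(u_i)} .
\]
Dividing by $A$ and using \eqref{eq:v}, we obtain items (i) and (ii) with $\eps'$ in place of $\eps$.

\paragraph{The parameters.} A term $L_pt^{p+1}/(p+1)!$ of $\omega$ contributes to $Nh$ the amount
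\[
\frac{\delta\eps}{(p+1)!\,9^{p+1}}\cdot\frac{L_p\delta^p/\eps}{N^{(3p+1)/2}} .
\]
In Theorem~\ref{thm:var}(a) there are two such terms, with $\eps_1$ in the role of $L_1$. For each stated choice of $N$, the second fraction is at most $1$ for every term and at least $2^{-(3p+1)/2}$ for some term. The upper bound gives $\eps'\le\frac{189}2(\frac1{162}+\frac1{4374})\eps<\eps$. The lower bound gives $Nh=\Omega(\delta\eps)$. Since $\delta\eps\le\Delta$, \eqref{eq:count} is then the claimed number of queries. This proves Theorem~\ref{thm:var}.

For Theorem~\ref{thm:main}, the point $\hat x=y+s$ comes from a rejected trial with $v=0$ and $M=2L_2$. Lemma~\ref{lem:np} gives $f(\hat x)\le f(y)\le f(x_0)$ and $L_2\|s\|^3/6<h$, that is, $\|s\|<r$. Hence all $u_i$ lie within $\delta$ of $\hat x$. Finally,
\[
L_2r^3=6h\le\frac{\delta\eps}{729N}\le\frac{\Delta}{729K},
\]
so the last two bounds of Lemma~\ref{lem:np} give item (iii). \qed

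\section{Descent Fields: Proof of Corollary~\ref{cor}}
Suppose that we hold a point of $\mathcal L$ with $f-f^\star\le\Delta'$. Apply Theorem~\ref{thm:main} from this point with $\delta=D/\kappa$, $\eps=\Delta'/(6D)$ and the Lipschitz constant $\max\{L_2,\eps/\delta^2\}$. Since $\hat x\in\mathcal L$, all $u_i$ lie in $\Omega$, and $\|X(u_N)\|\le D+\kappa\delta=2D$. Item (ii) gives
\[
\min_if(u_i)-f^\star\le\sum_i\lambda_i\ip{\nabla f(u_i)}{X(u_i)}\le3D\eps=\Delta'/2 .
\]
Restart from the best of the $u_i$ and the previous starting point. This stage costs $O(\kappa Q^{2/7}\log(2Q))$ queries, where $Q=\max\{1,6L_2D^3/(\kappa^2\Delta')\}$. Summing over the values $\Delta'=\Delta,\Delta/2,\dots$ that exceed $\eta$ proves the claim. \qed

\section{Lower Bound: Proof of Theorem~\ref{thm:lower}}\label{sec:lower}
Fix integers $m\ge1$ and $T\ge2$, and split $w\in\RR^{3mT}$ into blocks $w^1,\dots,w^T\in\RR^{3m}$. Let $b(t)=\pi/2+\arctan t$. With $\phi$ from Lemma~\ref{lem:block}, put $q_0=3$ and $q_j=\phi(w^j)/(11m)$, and define
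\[
F(w)=m\,H(q_1,\dots,q_T),\qquad H=\sum_{j=1}^T\big[\chi(-q_j)-\sigma(q_{j-1})\,b(q_j)\big].
\]
By Lemma~\ref{lem:block}(d), $F(0)\le0$. Also $F\ge-\pi mT$, so $F(0)-\inf F\le11mT$. We have
\begin{equation}\label{eq:dH}
\partial_jH=-\sigma(-q_j)-\sigma(q_{j-1})\,b'(q_j)-\sigma'(q_j)\,b(q_{j+1}),
\end{equation}
where the last term is absent for $j=T$. We claim that $F$ is an $(mT-1,\,m^{3/2},\,\eps_0)$-chain with $\eps_0=1/(400\sqrt m)$.

\paragraph{(C1).} For $t=(j-1)m+l$ with $0\le l<m$, let $\mathcal S_t$ consist of the sets formed by all of blocks $1,\dots,j-1$ and at most $l$ coordinates of block $j$. Let $S\in\mathcal S_t$. At every $S$-quiet point, $q_j,\dots,q_T\in(0,1)$, so the summands of $H$ with index above $j$ vanish. The set of $S$-quiet points is open and is preserved by coordinate projections. Form $S'$ by adding to $S$ the index $i^*$ of block $j$, or all of block $j$ if $l=m-1$. Then Lemma~\ref{lem:block}(d) gives $F=F\circ\Pi_{S'}$ near $w$.

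\paragraph{(C2).} At such a point $w$ we have $q_T<1$. Let $j\ge1$ be the first index with $q_j<3$. By Lemma~\ref{lem:block}(c), $q_{j-1}\ge2$ and $q_j<4$ throughout the ball of radius $m^{3/2}$ around $w$. All three terms in \eqref{eq:dH} are nonpositive. The first equals $-1$ if $q_j\le-2$, and otherwise the second is at most $-1/17$. Let $e$ equal $-\mathbf 1/\sqrt{3m}$ on block $j$ and zero elsewhere. On the whole ball, Lemma~\ref{lem:block}(b) gives
\[
\ip{\nabla F}{e}=-\frac{\partial_jH}{11\sqrt{3m}}\ge\frac1{187\sqrt{3m}}\ge\eps_0 .
\]

\paragraph{(C3).} By \eqref{eq:dH}, $\partial_jH$ is bounded and $q_j\partial_jH$ is bounded below. With Lemma~\ref{lem:block}(a) and (b), this bounds $\nabla F$, and it bounds $\ip{\nabla F(w)}{w}$ from below. Each summand of $H$ has bounded partial derivatives of every positive order, and every term of the chain rule contains a factor $1/(11m)$. Hence each summand of $F$ has $i$th derivative bounded by $C_i$. It depends on at most two adjacent blocks, so for $\|u\|=1$ and $i\ge2$, with $u^0=0$,
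\[
|\nabla^iF[u]^i|\le C_i\sum_j\big(\|u^{j-1}\|^2+\|u^j\|^2\big)^{i/2}\le2C_i .
\]

\paragraph{Scaling.} Let $f$ be given by Lemma~\ref{lem:hide}. For a constant $C\ge1$, put $\bar\delta=C\delta$ and
\[
\tilde f(x)=\gamma f(x/\alpha),\qquad\alpha=\bar\delta m^{-3/2},\qquad\gamma=3200\,\eps\bar\delta/m .
\]
The output $x$ of an algorithm with at most $mT-1$ queries then satisfies
\[
\|\nabla\tilde f(x)\|_\delta\ge\|\nabla\tilde f(x)\|_{\bar\delta}\ge\frac{\gamma\eps_0}{4\alpha}=2\eps
\]
with probability at least $3/4$. The initial gap of $\tilde f$ is at most $35200\,\eps\bar\delta T$. Its $p$th derivative is Lipschitz with constant $3200\,C_{p+1}\,\eps\,\bar\delta^{-p}m^{(3p+1)/2}$. Take $C\ge3200\max_{p\in\mathcal P}C_{p+1}$ and
\[
m=\Big\lfloor\min_{p\in\mathcal P}(L_p\delta^p/\eps)^{2/(3p+1)}\Big\rfloor\ge1,\qquad T=\Big\lfloor\frac{\Delta}{35200\,\eps\bar\delta}\Big\rfloor .
\]
Then item (i) holds. For small $c$ we have $T\ge2$, so $mT-1\ge mT/2$, which gives item (ii). \qed

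\section{Bounded Negative Curvature: Proof of Theorem~\ref{thm:weak}}
Since $\mu\le\sqrt{L_2\eps}$, only the condition $\|\nabla f(x)\|\le\eps$ matters.

\subsection{Lower Bound}
Fix a $C^\infty$ function $U$ with $U(0)=0$ and $-1\le U'\le0$, such that $U'=0$ on $[-1,1]\cup[6,\infty)$ and $U'=-1$ on $(-\infty,-2]\cup[2,5]$. With $n=mT$ and the constant $w_0=6m$, define
\[
F(w)=\sum_{i=1}^n\big[\chi(w_{i-1}-w_i)+U(w_i/m)\big].
\]
Then $F(0)-\inf F\le6m+5n\le11mT$. Since $\chi$ is convex, $\nabla^2F\succeq-m^{-2}\max|U''|\,I$.

We claim that $F$ is an $(n-1,\,0,\,1/(400\sqrt m))$-chain with $\mathcal S_t=\{\{1,\dots,t\}\}$. Property (C1) holds because $\chi$ and $U$ vanish on $[-1,1]$. For (C3), the derivative bounds follow as in Section~\ref{sec:lower}, and $\ip{\nabla F(w)}{w}\ge-6m-6n$.

For (C2), it suffices to show that $|w_n|<1/4$ implies $\|\nabla F(w)\|>1/(12\sqrt m)$. Suppose otherwise. Put $\tau_i=\sigma(w_{i-1}-w_i)\in[0,1]$ and $\tau_{n+1}=0$, so that $\partial_iF=\tau_{i+1}-\tau_i+U'(w_i/m)/m$. Summing over at most $9m$ consecutive indices and applying the Cauchy--Schwarz inequality gives
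\begin{equation}\label{eq:tau}
\tau_j\ge\tau_l-\frac14+\frac1m\,\#\{i:\ l\le i<j,\ U'(w_i/m)=-1\}\qquad\text{for }l\le j\le\min\{l+9m,\,n+1\}.
\end{equation}
Let $i_0\le n$ be the largest index with $w_{i_0-1}>5m$. Then $w_i\le5m$ for all $i\ge i_0$.

First, some $l\in[i_0,n]$ has $\tau_l\ge3/4$. Otherwise $w_{i-1}-w_i<2$ for all $i\in[i_0,n]$, so $w_i\in(3m,5m]$ for $i_0\le i\le\min\{i_0+m-1,n\}$. As $|w_n|<1/4$, this forces $i_0+m\le n$. But then \eqref{eq:tau} gives $\tau_{i_0+m}\ge3/4$, a contradiction.

For this $l$, \eqref{eq:tau} gives $\tau_j\ge1/2$ throughout its range. Since $\tau_{n+1}=0$, we get $l+9m\le n$. We also get $w_j\le w_{j-1}-1$ for $l<j\le l+9m$. Thus $w_j\le-2m$ for $l+7m\le j\le l+9m$, and \eqref{eq:tau} gives $\tau_{l+9m}\ge5/2$. This is impossible, so (C2) holds.

Now apply Lemma~\ref{lem:hide} and the scaling of Section~\ref{sec:lower}, with $\mathcal P=\{2\}$ and $\delta=\eps/\mu$. The output has $\|\nabla\tilde f(x)\|\ge2\eps$ with probability at least $3/4$. Moreover, $\nabla^2\tilde f\succeq-6400\max|U''|\,(\eps/\bar\delta)I\succeq-\mu I$ once $C$ is large. The number of queries needed is $\Omega(mT)=\Omega(\Delta L_2^{2/7}\mu^{3/7}\eps^{-12/7})$.

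\subsection{Upper Bound}
We use the following result of \citet{KG22}. Let $\Phi$ be convex with $L_2$-Lipschitz Hessian. Given a point within a known distance $R$ of a minimizer, a deterministic method finds a point with $\Phi-\min\Phi\le\eta$ using $O(1+(L_2R^3/\eta)^{2/7})$ queries.

Let $\Phi_k=f+\mu\|\cdot-x_k\|^2$, which is $\mu$-strongly convex. Its minimizer lies within $R_k$ of $x_k$, where $R_0=\sqrt{\Delta/\mu}$ and $R_k=\|\nabla f(x_k)\|/\mu$ for $k\ge1$. We stop once $\|\nabla f(x_k)\|\le\eps$, so $R_k\ge\eps/\mu$ in every stage that is run.

In stage $k$, call the convex method successively with $R=R_k,R_k/2,\dots$ and $\eta=\mu R^2/8$. By strong convexity, each call returns a point within $R/2$ of the minimizer. Stop after the first call with $\eta\le\eps^{3/2}/(100\sqrt{L_2})$. Every radius used satisfies $\mu R^2\ge\eps^{3/2}/(50\sqrt{L_2})$, and hence $(L_2R/\mu)^2\ge1/50$. The costs therefore sum geometrically to $O((L_2R_k/\mu)^{2/7})$. By Lemma~\ref{lem:np}, one further cubic step on $\Phi_k$ gives a point $x_{k+1}$ with $\|\nabla\Phi_k(x_{k+1})\|\le\eps/4$.

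Suppose that $g=\|\nabla f(x_{k+1})\|>\eps$. Then $t=\|x_{k+1}-x_k\|$ satisfies $2\mu t\ge3g/4$, and convexity of $\Phi_k$ gives
\[
f(x_k)-f(x_{k+1})\ge\mu t^2-\frac{\eps t}4\ge\frac{3g^2}{64\mu}=\frac3{64}\mu R_{k+1}^2 .
\]
Hence $\sum_kR_k^2\le23\Delta/\mu$ over the stages that are run. Since $\mu R_k/\eps\ge1$,
\[
\sum_k\Big(\frac{L_2R_k}{\mu}\Big)^{2/7}\le\Big(\frac{L_2\eps}{\mu^2}\Big)^{2/7}\sum_k\frac{\mu^2R_k^2}{\eps^2}\le23\,\Delta L_2^{2/7}\mu^{3/7}\eps^{-12/7}.
\]
This completes the proof. \qed

\section{Proof of Technical Lemmas}\label{sec:lem}

\subsection{Useful Inequalities}
Under Assumption~\ref{as:2}, $\omega$ is convex and increasing on $[0,\infty)$, and $\omega(\theta t)\ge\theta^2\omega(t)$ for $\theta\ge1$. Integrating the gradient error gives, for $0<\beta\le1$,
\begin{equation}\label{eq:err}
|f(z+s)-P_z(s)|\le\omega(\|s\|)\le\beta\,\omega_\beta(\|s\|).
\end{equation}
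In particular, the objective of each trial is coercive and attains its minimum. Convexity and monotonicity of $\omega$ give
\begin{equation}\label{eq:sub}
\omega_{2\beta}(\|s+s'\|)\le\omega_\beta(\|s\|)+\omega_\beta(\|s'\|).
\end{equation}

\subsection{Proof of Lemma~\ref{lem:acc}}
The acceptance test and \eqref{eq:err} give \eqref{eq:dec}. Thus $E=f(y)-f(y^+)$ is at least $\beta h+\omega_\beta(\|s\|)$, and in particular $\beta\le E/h$. If $\|s\|\le\beta r$, it follows that $\|s\|\le rE/h$. If $\|s\|>\beta r$, then $\omega_\beta(\|s\|)\ge h\|s\|/r$, which gives the same bound. Now \eqref{eq:move} follows from $\|y^+-y\|\le\beta\|v\|+\|s\|$. \qed

\subsection{Proof of Lemma~\ref{lem:bis}}
Say that $y$ is \emph{$\beta$-blocked} if
\begin{equation}\label{eq:block}
f(y+\beta v+s)+(5-2\beta)\,\omega_\beta(\|s\|)>f(y)-\beta h\qquad\text{for all }s\in\RR^d .
\end{equation}
We first show that the iterate is $\beta$-blocked after $\textsc{Trial}(\beta)$, for each $\beta=1,1/2,\dots,2^{-J}$.

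If the trial is rejected, this follows from \eqref{eq:err}. This covers $\beta=1$. Now suppose that $y$ is $2\beta$-blocked and that $\textsc{Trial}(\beta)$ accepts $y^+=y+\beta v+s'$. For any $s$, apply \eqref{eq:block} at level $2\beta$ to $s+s'$. Using \eqref{eq:sub} and then \eqref{eq:dec}, we obtain
\begin{align*}
f(y^++\beta v+s)+(5-4\beta)\,\omega_\beta(\|s\|)&>f(y)-2\beta h-(5-4\beta)\,\omega_\beta(\|s'\|)\\
&\ge f(y^+)-\beta h .
\end{align*}
Hence $y^+$ is $\beta$-blocked.

Now let $\beta=2^{-J}$, and let $y$ be the iterate after the bisection. Since $\omega_\beta(\beta r)=\beta h$,
\begin{equation}\label{eq:six}
f(y+\beta v+s)>f(y)-6\beta h\qquad\text{whenever }\|s\|\le\beta r .
\end{equation}
Let $\mathcal B$ be the closed ball of radius $\beta\ell$ around $y$, and let $\Lambda(g)=\ip gv-r\|g\|$. We claim that $\Lambda(\nabla f)\ge-6h$ at some point of $\mathcal B$.

Suppose not. Then $\nabla f\ne0$ on $\mathcal B$, so the field $v-r\nabla f/\|\nabla f\|$ is continuous there and has norm at most $\ell$. By Peano's theorem it has an integral curve on $[0,\beta]$ that starts at $y$ and stays in $\mathcal B$. Along this curve the derivative of $f$ equals $\Lambda(\nabla f)<-6h$. The endpoint is $y+\beta v+s$ with $\|s\|\le\beta r$. This contradicts \eqref{eq:six} and proves the claim.

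The function $\Lambda$ is $\ell$-Lipschitz, and the model gradient has error at most $\omega'(\beta\ell)$ on $\mathcal B$. The maximizer in line~\ref{line:u} therefore satisfies $\Lambda(\nabla f(u))\ge-6h-2\ell\,\omega'(\beta\ell)$. Since $2\beta\ell\le r$,
\[
2\ell\,\omega'(\beta\ell)\le\frac{2\,\omega(2\beta\ell)}{\beta}\le\frac{8\beta\ell^2}{r^2}\,h=72N\beta h\le h .
\]
Thus $\Lambda(\nabla f(u))\ge-7h=-rG$. \qed

\subsection{Proof of Lemma~\ref{lem:hide}}
\paragraph{Construction.} Choose $B\ge1$ with $\|\nabla F\|\le B$ and $\ip{\nabla F(w)}{w}\ge-B$. Let $R>\max\{B,\delta_0\}$ be large, and put
\[
\theta(t)=t-4R\,\chi\Big(\frac t{4R}\Big),\qquad\varrho(x)=\theta(\|x\|)\frac{x}{\|x\|},\qquad\varrho(0)=0 .
\]
The map $\varrho$ is the identity for $\|x\|\le4R$, is $1$-Lipschitz, and satisfies $\|\varrho\|\le8R$. By scaling and rotational symmetry, $\|\nabla^j\varrho\|\le C_jR^{1-j}$ in every dimension. Let $V$ be a uniformly random $d\times n$ matrix with orthonormal columns, and define
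\[
f(x)=F\big(V^\top\varrho(x)\big)+\frac{\eps_0R}{2}\,\chi\Big(\frac{\|x\|}R\Big).
\]
The second term is convex, nonnegative, coercive and zero near the origin. Its $j$th derivative is at most $C_jR^{1-j}$. In the chain rule for the $j$th derivative of the first term, $\nabla F$ occurs only when paired with $\nabla^j\varrho$, and for $j\ge2$ this product is at most $C_jB/R$. For large $R$, this proves the claims about the gap, the sublevel sets, the derivatives and the curvature.

\paragraph{No stationary points at quiet positions.} Suppose that $V^\top\varrho(x)$ is $S$-quiet for some $S\in\mathcal S_k$, and let $\|y-x\|\le\delta_0$. If $\|x\|\le3R$, then $\varrho$ is the identity near $y$, and (C2) gives $\ip{\nabla f(y)}{Ve}\ge\eps_0/2$. If $\|x\|>3R$, then $\|y\|\ge2R$. With $w'=V^\top\varrho(y)$ we then have
\[
\Big\langle\nabla f(y),\frac y{\|y\|}\Big\rangle=\frac{\theta'(\|y\|)}{\theta(\|y\|)}\ip{\nabla F(w')}{w'}+\frac{\eps_0}2\ge\frac{\eps_0}2-\frac{B}{2R}.
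\]
Replacing $y/\|y\|$ by $x/\|x\|$ changes the left side by at most $(B+1)\delta_0/R$. So for large $R$, in both cases, a single unit vector has inner product at least $\eps_0/4$ with every gradient in the ball. Hence $\|\nabla f(x)\|_{\delta_0}\ge\eps_0/4$.

\paragraph{The queries stay quiet.} Fix the random seed of the algorithm. We may assume that it makes exactly $k$ queries $x_1,\dots,x_k$ and outputs $x_{k+1}$. Consider a simulated run that starts with $S_0=\emptyset$. On query $x_{t+1}$, it obtains $S_{t+1}$ from $\Pi_{S_t}V^\top\varrho(x_{t+1})$ as in (C1). It then answers with $F\circ\Pi_{S_{t+1}}$ in place of $F$.

When $x_{t+1}$ is chosen, the simulation has read only the columns of $V$ indexed by $S_t$, and it selected each of them using only columns read earlier. Given this history, every unread column $V_i$ is uniform on the unit sphere of a subspace of dimension at least $d-n$. By Chebyshev's inequality,
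\[
\Pr\big(|\ip{V_i}{\varrho(x_{t+1})}|\ge1/4\ \big|\ \text{history}\big)\le\frac{1024R^2}{d-n}.
\]
Take $d\ge n+4096R^2n(k+1)$. With probability at least $3/4$, the vector $V^\top\varrho(x_{t+1})$ is then $S_t$-quiet for all $0\le t\le k$. On this event, (C1) shows that every simulated answer is the true one. The two runs coincide, and the previous paragraph applies to the output. \qed

\subsection{Proof of Lemma~\ref{lem:block}}
Let $o_1(w)\le\dots\le o_{3m}(w)$ be the numbers $w_i+3i$ in increasing order. Put
\[
\bar o=\frac1m\sum_{l=m+1}^{2m}o_l,\qquad\phi_0=\max\{o_{m+1},\ \bar o-10m\},\qquad\phi(w)=\mathbb E\,\phi_0(w+\xi).
\]
Here the coordinates of $\xi$ are independent with density $\varphi^2$, where $\varphi\in C_c^\infty(-\frac14,\frac14)$ is a fixed real function with $\int\varphi^2=1$. The function $\phi_0$ is $1$-Lipschitz in the maximum norm, and hence in the Euclidean norm.

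(a) Let $\Psi(\xi)=\prod_i\varphi(\xi_i)$, and let $u$ be a unit vector. By Plancherel's theorem, $\|\partial_u^j\Psi\|_{L^2}^2=\mathbb E\ip u\zeta^{2j}$, where the $\zeta_i$ are independent with density $|\hat\varphi|^2$. This density is even and has finite moments. By Khintchine's and Jensen's inequalities,
\[
\mathbb E\ip u\zeta^{2j}\le C_j\,\mathbb E\Big(\sum_iu_i^2\zeta_i^2\Big)^j\le C_j\,\mathbb E\zeta_1^{2j}.
\]
The Leibniz rule and the Cauchy--Schwarz inequality now give $\|\partial_u^j(\Psi^2)\|_{L^1}\le C_j$. Therefore $|\partial_u^{j+1}\phi|\le\|\partial_u\phi_0\|_{L^\infty}\|\partial_u^j(\Psi^2)\|_{L^1}\le C_j$ for all $j\ge0$.

(b) We have $\phi_0(w+t\mathbf 1)=\phi_0(w)+t$, which gives the first claim. The function $\phi_0$ is piecewise affine with finitely many pieces, so $\ip{\nabla\phi_0(w)}{w}-\phi_0(w)$ is essentially bounded. Since $\nabla\phi_0$ and $\xi$ are bounded, averaging preserves this property.

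(c) Sorting is nonexpansive in the Euclidean norm, so $\bar o$ is $m^{-1/2}$-Lipschitz. Also $\bar o-10m\le\phi_0\le\bar o$. Thus $\phi_0$ changes by at most $11m$ over a distance $m^{3/2}$, and so does $\phi$.

(d) Consider the cube $\mathcal C=\{z:\|z-\Pi_Sw\|_\infty<1/2\}$. On $\mathcal C$, every entry $z_i+3i$ with $i\notin S$ lies in $(0,10m)$. Since $|S|\le m$, the values $o_{m+1},\dots,o_{2m}$ lie there too. Hence $\phi_0=o_{m+1}\in(0,10m)$ on $\mathcal C$.

Let $o^*=o_{m+1}(\Pi_Sw)$, and let $i^*$ be the smallest index that minimizes $|3i-o^*|$. On $\mathcal C$ we have $|o_{m+1}-o^*|<1/2$. For $i\notin S\cup\{i^*\}$ we have $|3i-o^*|\ge3/2$, so the entry $z_i+3i$ never equals $o_{m+1}(z)$ on $\mathcal C$. Therefore $\phi_0$ does not depend on $z_i$ on this cube.

The points $w'$ with $\|w'-\Pi_Sw\|_\infty<1/4$ form a neighborhood of $w$. For each of them, both $w'+\xi$ and $\Pi_{S'}w'+\xi$ lie in $\mathcal C$, and they differ only in coordinates outside $S\cup\{i^*\}$. Taking expectations proves both claims. \qed

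\end{document}
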